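# Diffusion Model-Based Drift Estimation Escapes the Computational Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia Costa et al. (2026) estimate the drift of a stochastic differential equation with a conditional denoiser, and Casado-Telletxea & Rivasplata (2026) bound the error of this estimator assuming that the denoiser is accurate. We ask whether denoising can learn drifts that regression cannot, and prove that it can. Three gradients of the denoising loss suffice to learn every periodic drift of bounded Barron norm in dimension $D$. For error $\varepsilon$, the procedure uses $\mathrm{poly}(1/\varepsilon)\,\widetilde O(D)$ uniformly initialized transitions and time $C_\varepsilon\widetilde O(D^3)$. Gradient-based regression, with any architecture and any coordinatewise loss, has statistical query complexity $D^{\Omega(\varepsilon^{-1/4})}$. For drifts involving only two directions and polynomially small $\varepsilon$, the gap is polynomial versus exponential in $D$. Near-linear sample complexity also holds for smooth multi-index drifts with Gaussian initial law, with no condition on their generative exponent. The gain comes from the departure of the increments from their Euler–Maruyama approximation: on Euler–Maruyama pairs, denoising obeys the same lower bound as regression.

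## 1 Introduction

The drift of a stochastic differential equation (SDE) is usually estimated by regressing increments on states. In high dimension, structural assumptions such as a bounded Barron norm make this statistically feasible. They do not make it computationally feasible, because training must still find the directions on which the drift depends.

Tapia Costa et al. (2026) replace regression by a conditional diffusion model for the increments, and report gains in high dimension that architecture alone does not explain. Casado-Telletxea & Rivasplata (2026) give the first error bound for this estimator. Their bound takes the accuracy of the denoiser as an input, and they leave end-to-end guarantees open. In particular, it does not say whether denoising is ever easier than regression.

We prove an end-to-end guarantee, including the cost of training, together with a lower bound showing that regression cannot match it. For periodic Barron drifts and error of order $k^{-4}$, regression has complexity at least of order $\binom{D-1}{k}$. Denoising needs $k^{O(1)}\widetilde O(D)$ transitions and time $k^{O(\min(k,r))}\widetilde O(D^3)$, where $r\le D$ is the number of directions the drift involves. No non-degeneracy condition is imposed on the drift.

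The mechanism is as follows. Suppose that the drift pushes along $v$ and varies along $e$. If the path travels far along $e$ during one step, the drift averages out and the displacement along $v$ is less variable. This effect has a definite sign, however fast the drift oscillates. It appears in the fourth moments of a single increment. A denoiser can detect it because the noisy increment is one of its inputs.

Section 2 describes the estimator and the model of gradient-based learning. Section 3 proves the moment identity, the error bounds and the lower bound. Section 4 discusses their scope.

### 1.1 Related work

Oga & Koike (2024) and Zhao et al. (2025) bound the risk of neural regression estimators of the drift, but not the cost of finding them. For independent regression data, computational barriers are well understood. Parities are hard for statistical queries (Kearns, 1998; Blum et al., 1994), and our lower bound adapts that orthogonality argument. Gaussian single-index models have complexity $D^{k^*/2}$, where the generative exponent $k^*$ can be arbitrarily large even for smooth links (Damian et al., 2024). Changing the loss can upgrade correlational queries to general statistical queries (Joshi et al., 2024). That upgrade alone does not help here, as Theorem 3.6 shows.

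The closest work uses dynamics to bypass such barriers. Bshouty et al. (2005) learn Boolean functions from random walks. Cornacchia et al. (2026) learn juntas from random walks with a temporal-difference loss, and prove a lower bound for pointwise losses. Gaitonde et al. (2024) learn Markov random fields from Glauber dynamics. These methods compare several labels or updates at nearby states. Our sample is a single transition. It provides one noisy label, averaged along an unobserved path whose law depends on the unknown drift.

Dimension reduction by the expected gradient outer product goes back at least to Samarov (1993). Diakonikolas et al. (2024) estimate this matrix with queries to the target function and then fit on its leading subspace. We follow that outline without queries to the function. Contracted fourth moments are classical in source separation (Cardoso, 1989), and learning features from one gradient step follows Damian et al. (2022). Bardone et al. (2026) and Wang (2026) study how denoisers learn higher moments in models with planted structure. Our main new ingredient is Theorem 3.3, which shows that for SDE increments order four always suffices.

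## 2 Preliminaries

### 2.1 Estimating the drift of an SDE

After a change of time scale, a known diffusion parameter may be set to one:

$$dY_t=\mu(Y_t)\,dt+dB_t,\qquad Y_0\sim\rho .$$

We observe independent trajectories on a regular grid in $[0,T]$. The error of an estimate $\hat\mu$ is its time-averaged mean-squared error along a fresh trajectory,

$$\mathcal E(\hat\mu)=\frac1T\int_0^T\mathbb E|\hat\mu(Y_t)-\mu(Y_t)|^2dt .$$

Our estimator uses only the first pair $Y=Y_0$, $Z=Y_\Delta-Y_0$ of each trajectory, for a lag $\Delta\le1$. A finer grid can be thinned to obtain the lag we require.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\rho)$ norm and $\operatorname{sym}$ for the symmetric part of a matrix. For a unit vector $e$, we put $z_e=e\cdot z$ and write $\partial_e$ for the derivative along $e$. The orthogonal projection onto a subspace $S$ is $\Pi_S$.

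### 2.2 Drift estimation with diffusion models

The noisy increment is $X_\tau=\alpha_\tau Z+\sigma_\tau\xi$, with $\xi\sim\mathcal N(0,I_D)$ and $\alpha_\tau^2+\sigma_\tau^2=1$. A denoiser $\mathcal D$ is trained on the loss $\mathbb E|\mathcal D(X_\tau,Y)-Z|^2$. The estimator of Tapia Costa et al. (2026) is

$$\hat\mu(y)=-\frac{\alpha_\tau}{\sigma_\tau^2}X_\tau+\frac{\sigma_\tau^2+\alpha_\tau^2\Delta}{\sigma_\tau^2\Delta}\,\mathcal D(X_\tau,y),\tag{1}$$

averaged over draws of $X_\tau$.

We use the noise level at which $\sigma_\tau^2=\alpha_\tau^2\Delta$, and set

$$\kappa=\sqrt{\Delta/2},\qquad x=\frac{Z/\sqrt\Delta+\xi}{\sqrt2},\qquad R=\frac{Z/\sqrt\Delta-\xi}{\sqrt2}.$$

Thus $x$ is a rescaling of $X_\tau$, and $Z=\kappa(x+R)$. Write the denoiser as $\mathcal D=\kappa\,(x+F(x,y))$. The loss becomes $\kappa^2\,\mathbb E|F(x,Y)-R|^2$, and (1) becomes $\hat\mu=F/\kappa$.

Consider a model $F=\Theta f(x,y)$ with features $f$ and output weights $\Theta$. Up to the factor $-2\kappa^2$, the population and empirical gradients of the loss at $\Theta=0$ are

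$$M[f]=\mathbb E[R\,f(x,Y)^\top],\qquad \widehat M[f]=\frac1n\sum_{i=1}^nR^{(i)}f(x^{(i)},Y^{(i)})^\top .\tag{2}$$

### 2.3 Learning from gradients

We compare losses in the statistical query model. A learner adaptively chooses real functions $\varphi$ of one training example. For each, it receives an arbitrary value within $\delta\sqrt{\operatorname{Var}\varphi}$ of $\mathbb E\varphi$. The tolerance $\delta$ is the accuracy of a batch of size $\delta^{-2}$. Queries are measurable and grow at most polynomially in the increment, uniformly in the state.

A *denoising query* is a partial derivative of the per-example denoising loss. A *regression query* is any function

$$\varphi(y,z)=\sum_{i=1}^D\psi_i(y,z_i),\tag{3}$$

evaluated at $(Y_t,Y_{t+\Delta}-Y_t)$. The learner may choose the lag $\Delta\in(0,T]$ and the time $t$ anew for each query, or pool over $t$.

Every partial derivative of a loss $\sum_i\ell_i(f_\theta(y),z_i)$ has the form (3). This covers least squares with any architecture, robust losses, and arbitrary transformations of each response coordinate.

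## 3 Main results

We make two assumptions, neither of which concerns the denoiser.

**Assumption 3.1 (Barron drift).** There are $L\ge1$ and a $\mathbb C^D$-valued measure $\mathsf c$ such that

$$\mu(y)=\int e^{im\cdot y}\,\mathsf c(dm),\qquad \int(1+|m|)^4\,|\mathsf c|(dm)\le L .$$

**Assumption 3.2 (Initial law).** One of the following holds.

- *Periodic case* ($\chi=0$). The measure $\mathsf c$ consists of atoms $c_m$, $m\in\mathbb Z^D$. States lie in $(\mathbb R/2\pi\mathbb Z)^D$, increments are recorded in $\mathbb R^D$, and $\rho$ is uniform.
- *Gaussian case* ($\chi=1$). States lie in $\mathbb R^D$ and $\rho=\mathcal N(0,I_D)$.

Assumption 3.1 is a fourth-order version of the condition of Barron (1993). It allows networks $\sum_ja_j\cos(w_j\cdot y+b_j)$ of any width with $\sum_j|a_j|(1+|w_j|)^4\le L$.

Let $U$ be the smallest subspace such that $\mu$ takes values in $U$ and depends only on $\Pi_Uy$. We call $r=\dim U$ the *rank* of $\mu$. Multi-index drifts have small rank, but $r=D$ is allowed.

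Constants $c,C>0$ depend only on $L$ and $T$ unless stated otherwise. Derivatives of $\mu$ of order at most four along unit vectors are bounded by $L$. If $f$ is such a derivative of order at most three, then $|e^{im\cdot z}-1|\le|m\cdot z|$ gives the dimension-free estimate

$$\mathbb E|f(y+B_s)-f(y)|\le L\sqrt s .\tag{4}$$

In particular, with $\mu_\Delta(y)=\mathbb E[Z\mid Y=y]/\Delta$,

$$\mathbb E[R\mid Y]=\kappa\,\mu_\Delta(Y),\qquad \sup_y|\mu_\Delta(y)-\mu(y)|\le C\sqrt\Delta .\tag{5}$$

### 3.1 What the denoising gradient contains

For a unit vector $v$, define the linear and cubic features

$$\begin{aligned}
\Lambda(x,y)&=x-\chi\kappa y,\\
P_v(x,y)&=(x_v^2-1)(4\chi\kappa y-6x)+12x_vv+\tfrac23\chi\kappa^2x_v(y_vy-v).
\end{aligned}$$

These do not depend on $\mu$.

**Theorem 3.3 (Moment identity).** *Under Assumptions 3.1 and 3.2, for all $\Delta\le1$ and all unit vectors $e,v$,*

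$$\big|\kappa^{-2}e^\top M[\Lambda]e-\|\mu_e\|^2\big|\le C\Delta,\tag{6}$$

$$\big|\kappa^{-4}e^\top M[P_v]e-\|\partial_e\mu_v\|^2\big|\le C\big(\|\mu_e\|+\sqrt\Delta\big).\tag{7}$$

Thus linear features reveal the directions in which the drift pushes. Among the remaining directions, cubic features reveal those along which it varies.

*Proof.* We express both gradients as derivatives of one generating function and expand it in $\Delta$.

**Step (I): the generating function.** Let $\ell_h(y)=\exp(\chi(h\cdot y-|h|^2/2))$. In both cases, this is the density of the law of $Y+h$ with respect to $\rho$. Define

$$G(h,p)=\mathbb E\Big[\ell_h(Y)\exp\Big(\frac{p\cdot Z}{\Delta}-\frac{|p|^2}{2\Delta}\Big)\Big].$$

Integrating out $\xi$ gives

$$\mathbb E\big[\ell_h(Y)\,e^{w\cdot R+w'\cdot x-(|w|^2+|w'|^2)/2}\big]=G\big(h,\kappa(w+w')\big).$$

Write $\partial^p_e$ and $\partial^h_e$ for the derivatives along $e$ in $p$ and in $h$. Differentiating at the origin yields

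$$\kappa^{-2}e^\top M[\Lambda]e=\big[(\partial^p_e)^2-\partial^p_e\partial^h_e\big]G(0,0),\tag{8}$$

$$\kappa^{-4}e^\top M[P_v]e=\Big[4(\partial^p_v)^2\partial^p_e\partial^h_e-6(\partial^p_v)^2(\partial^p_e)^2+\tfrac23\partial^p_v\partial^p_e\partial^h_v\partial^h_e\Big]G(0,0).\tag{9}$$

Now insert $Z=B_\Delta+\int_0^\Delta\mu(Y_s)ds$ into $G$. The Cameron–Martin formula, followed by rescaling time to $[0,1]$, gives

$$G(h,p)=\mathbb E\exp\Big(\int_0^1p\cdot\mu(H_u)\,du\Big),\qquad H_u=Y+h+up+\sqrt\Delta\,W_u+\Delta\!\int_0^u\!\mu(H_s)\,ds,\tag{10}$$

where $W$ is a standard Brownian motion independent of $Y$.

**Step (II): the small-lag limit.** By Gronwall's inequality, applied successively, derivatives of $H_u$ of orders one to three in $(h,p)$ along unit vectors are bounded by $C$. Hence the last term of $H_u$, and its derivatives of those orders, are $O(\Delta)$.

It follows that (8) equals

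$$\mathbb E\Big(\int_0^1\mu_e(Y+\sqrt\Delta W_u)\,du\Big)^2+\mathbb E\int_0^1(2u-1)\,\partial_e\mu_e(Y+\sqrt\Delta W_u)\,du+O(\Delta).$$

Expand each integrand to first order in $\sqrt\Delta W_u$. The linear terms have mean zero given $Y$. By Assumption 3.1 and Minkowski's inequality, they are $O(\sqrt\Delta)$ in $L^2$, and the remainders are $O(\Delta)$ in $L^2$. Since $\int_0^1(2u-1)du=0$, this proves (6).

In a fourth derivative of (10) at $p=0$, each factor $\mu(H_u)$ carries at most three derivatives, because one derivative must remove its prefactor $p$. All factors are bounded. By the estimates above and (4), replacing $G$ in (9) by

$$G_0(h,p)=\mathbb E\exp\Big(\int_0^1p\cdot\mu(Y+h+up)\,du\Big)$$

changes the result by at most $C\sqrt\Delta$.

**Step (III): the cancellation.** Put $p=se+tv$ and $g=\mu_v$. The exponent in $G_0$ is

$$s\int_0^1\mu_e(Y+h+up)\,du+tJ,\qquad J=\int_0^1g(Y+h+up)\,du .$$

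After differentiation, consider first a term containing $\mu_e$ or one of its derivatives. Its factors carry at most three derivatives in total. Integrate by parts until one factor $\mu_e$ carries none, using that the adjoint of $\partial_a$ in $L^2(\rho)$ is $-\partial_a+\chi y_a$. Cauchy–Schwarz then bounds the term by $C\|\mu_e\|$.

The other terms are the derivatives of $e^{tJ}$. At $t=0$ we have $\partial_te^{tJ}=J$ and $\partial_t^2e^{tJ}=J^2+2\partial_tJ$. At the origin, therefore,

$$\begin{aligned}
\partial_t^2\partial_s\partial^h_e\,e^{tJ}&=(\partial_eg)^2+g\,\partial_e^2g+\tfrac23\,\partial_v\partial_e^2g,\\
\partial_t^2\partial_s^2\,e^{tJ}&=\tfrac12(\partial_eg)^2+\tfrac23\,g\,\partial_e^2g+\tfrac12\,\partial_v\partial_e^2g,\\
\partial_t\partial_s\partial^h_v\partial^h_e\,e^{tJ}&=\tfrac12\,\partial_v\partial_e^2g .
\end{aligned}$$

With the weights $4,-6,\tfrac23$ of (9), these sum to exactly $(\partial_eg)^2$. This proves (7). ∎

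The same information is present in the first gradient of an ordinary network. Let $\zeta=(x,Y)$ in the Gaussian case and $\zeta=(x,\cos Y,\sin Y)$ in the periodic case. Consider $F=\sum_j\Theta_j\tanh(\lambda w_j\cdot\zeta)$ with standard Gaussian $w_j$. At $\Theta=0$, the gradient in $\Theta_j$ is proportional to $\mathsf g(w_j)$, where $\mathsf g(w)=\mathbb E[R\tanh(\lambda w\cdot\zeta)]$.

**Corollary 3.4 (Ordinary networks).** *Let $\lambda=\Delta^3/\sqrt D$. Then $\mathsf g(w)\in U$ for every $w$. If a unit vector $e$ satisfies $\mathbb E_w[\mathsf g_e(w)^2]\le\Delta^{24}D^{-3}$, then $\|\mu_e\|^2\le C\Delta$ and $\|\partial_e\mu_v\|^2\le C\sqrt\Delta$ for every unit vector $v$.*

*Proof.* If $e\perp U$, then $R_e$ is centered and independent of $(x,Y)$. This proves the first claim.

For the second, let $\pi$ be a monomial of degree $j\in\{1,3\}$ in $x_e,x_v,\chi Y_e,\chi Y_v$. Gaussian integration by parts in $w$ and Cauchy–Schwarz give

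$$\lambda^j\big|\mathbb E[R_e\,\pi\,\tanh^{(j)}(\lambda w\cdot\zeta)]\big|\le\sqrt{j!}\,\big(\mathbb E_w[\mathsf g_e(w)^2]\big)^{1/2}\le C\lambda^3\Delta^3 .$$

Replacing the argument of $\tanh^{(j)}$ by zero changes the expectation by at most $C\lambda\sqrt D=C\Delta^3$. Since $\tanh^{(j)}(0)\ne0$, we obtain $|\mathbb E[R_e\pi]|\le C\Delta^3$. Both $e\cdot\Lambda$ and $e\cdot P_v$ are combinations of such monomials with bounded coefficients. Apply (6) and then (7). ∎

### 3.2 The error bounds

The explicit features give a nearly optimal dependence on $D$. Fix $\eta\in(0,1/2)$, and let $C_1$ be one plus the constant in (6). The training procedure evaluates the gradient (2) on three independent batches of $n$ transitions.

1. **Output directions.** Form $\widehat\Sigma=\kappa^{-2}\operatorname{sym}\widehat M[\Lambda]$. Let $V$ and $V'$ be the spans of its eigenvectors with eigenvalues above $\eta/4$ and $2C_1\Delta$, respectively.

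2. **Input directions.** With $v$ ranging over an orthonormal basis of $V$, form
$$\widehat\Gamma=\kappa^{-4}\,\Pi_{V'^\perp}\Big(\operatorname{sym}\sum_v\widehat M[P_v]\Big)\Pi_{V'^\perp}.$$
Let $S$ be spanned by $V'$ and the eigenvectors of $\widehat\Gamma$ with eigenvalues above $\eta/24$.

3. **Final layer.** In the periodic case, take $\eta=k^{-8}$ for an integer $k\ge2$, and let
$$\mathcal M=\{m\in\mathbb Z^D:\ |m|^2\le k,\ \operatorname{dist}(m,S)\le1/4\}.$$
Put $\hat c_m=\kappa^{-1}\widehat M[e^{-im\cdot y}]$ and
$$\hat\mu(y)=\sum_{m\in\mathcal M}\hat c_m\,\mathbf 1\{|\hat c_m|\ge2k^{-4}\}\,e^{im\cdot y}.$$
In the Gaussian case, let $h_j$ be the orthonormal Hermite polynomials in $\Pi_Sy$ of degree at most $\lceil1/\eta\rceil$. Let $\hat\mu(y)$ be the projection of $\kappa^{-1}\sum_j\Pi_V\widehat M[h_j]\,h_j(y)$ onto the ball of radius $L$.

In both cases, $\hat\mu$ is the estimator (1) for the denoiser with $F=\kappa\hat\mu$. It does not depend on $X_\tau$, so no Monte Carlo average is needed. We count arithmetic operations, charging $O(D^3)$ for an eigendecomposition.

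**Theorem 3.5 (Main Theorem).** *Under Assumptions 3.1 and 3.2, there are constants $c,C$ such that the following holds whenever*

$$\tfrac12c\,\eta^4\le\Delta\le c\,\eta^4,\qquad n\ge\max\{3,\ C\Delta^{-5}D\log^3n\}.$$

*(a) In the periodic case, with probability at least $0.9$,*

$$\mathcal E(\hat\mu)\le4L^2e^{LT}k^{-4}.$$

*The procedure uses at most $nD^2k^{C\min(k,r)}$ operations and does not need to know $r$.*

*(b) In the Gaussian case, let the constants depend also on $r$, and suppose that $n\ge\Delta^{-1}\eta^{-2r-1}$. With probability at least $0.9$,*

$$\|\hat\mu-\mu\|^2\le C\eta,\qquad \mathcal E(\hat\mu)\le C\eta^{1/(2T+4)}.$$

*The procedure uses at most $nD^2\eta^{-C}$ operations.*

*Proof.* We control the first two gradients, show that $S$ captures the drift, and then analyze the final layer in each case.

**Step (I): sampling error.** We use the following inequality (Tropp, 2016, Theorem I). For independent centered $D\times D$ random matrices $N_i$, let $\mathsf v$ be the larger of $\|\sum_i\mathbb EN_iN_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EN_i^\top N_i\|_{\rm op}$. Then, with a universal constant $C$,

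$$\mathbb E\Big\|\sum_iN_i\Big\|_{\rm op}\le C\sqrt{\mathsf v\log(2D)}+C\log(2D)\Big(\mathbb E\max_i\|N_i\|_{\rm op}^2\Big)^{1/2}.$$

Each of $R$ and $x$ is a standard Gaussian vector plus a vector of length at most $L$. Let $f$ be $\Lambda$ or $P_v$, and let $q\ge2$. For every unit $e$, the $L^q$ norms of $R_e$ and $f_e$ are at most $Cq^{1/2}$ and $Cq^{3/2}$. The same bounds, multiplied by $\sqrt D$, hold for $|R|$ and $|f|$.

For the centered summands of $n\widehat M[f]$, this gives $\mathsf v\le CnD$. Taking $q=2+\log n$ gives $(\mathbb E\max_i\|N_i\|_{\rm op}^2)^{1/2}\le CD\log^2n$. Therefore

$$\mathbb E\|\widehat M[f]-M[f]\|_{\rm op}\le C\sqrt{D\log^3n/n}.$$

Apply Markov's inequality to the first batch, and to the second conditionally on the first. With probability at least $0.96$,

$$\|\widehat M[\Lambda]-M[\Lambda]\|_{\rm op}\le\kappa^2\Delta,\qquad \sum_v\|\widehat M[P_v]-M[P_v]\|_{\rm op}\le\kappa^4\sqrt\Delta\,\dim V.\tag{11}$$

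We work on this event.

**Step (II): the subspaces.** Let $\Sigma=\mathbb E[\mu(Y)\mu(Y)^\top]$. Let $\Gamma$ be the symmetric matrix with $e^\top\Gamma e=\|\Pi_V\partial_e\mu\|^2$. Both are positive semidefinite, with rank at most $r$ and trace at most $L^2$.

By (6) and (11), $\|\widehat\Sigma-\Sigma\|_{\rm op}\le C_1\Delta$. This is at most $\eta/8$ if $c$ is small. Hence $V\subset V'$, and Weyl's inequality gives

$$\dim V\le8L^2/\eta,\qquad\dim V'\le\min(r,L^2/\Delta).$$

Moreover,

$$\|\mu_e\|^2\le\eta/2\quad\text{for every unit }e\perp V,\tag{12}$$

and $\|\mu_e\|^2\le3C_1\Delta$ for every unit $e\perp V'$. Insert the latter bound into (7) and sum over $v$. With (11), this gives

$$\|\widehat\Gamma-\Pi_{V'^\perp}\Gamma\,\Pi_{V'^\perp}\|_{\rm op}\le C\sqrt\Delta\,\dim V\le\eta/48$$

if $c$ is small. So at most $\min(r,48L^2/\eta)$ eigenvalues of $\widehat\Gamma$ exceed $\eta/24$. We conclude that

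$$d:=\dim S\le\min(2r,C/\Delta),\qquad \|\Pi_V\partial_e\mu\|^2\le\eta/16\quad\text{for every unit }e\perp S.\tag{13}$$

**Step (III): the periodic case.** Put $\beta=\sqrt\eta=k^{-4}$. We first show that every frequency with $|c_m|\ge\beta$ lies within $1/4$ of $S$. We may assume $m\neq0$.

For $e\perp V$, Parseval's identity and (12) give $2|e\cdot c_m|^2\le\eta/2$. Applying this to the real and imaginary parts of $c_m$ gives $|\Pi_{V^\perp}c_m|^2\le\eta/2$. Thus $|\Pi_Vc_m|^2\ge\eta/2$. For a unit vector $e\perp S$, Parseval's identity and (13) now give

$$\eta\,(m\cdot e)^2\le2|\Pi_Vc_m|^2(m\cdot e)^2\le\eta/16,$$

which proves the claim.

Next, we list $\mathcal M$ by testing the candidates from the cheaper of two methods.

- Take a cubic grid in $S$ of spacing $1/(4\sqrt d)$. By comparing volumes, it has at most $(C\sqrt k)^d$ points of norm at most $\sqrt k+1$. Every $m\in\mathcal M$ is within $3/8$ of one of them, and is recovered by rounding its coordinates.
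- If $m\in\mathcal M$ and $m_i\ne0$, then $\sqrt k\,|\Pi_Se_i|\ge|(\Pi_Sm)_i|\ge3/4$, where $e_i$ is the $i$th basis vector. Since $\sum_i|\Pi_Se_i|^2=d$, at most $2kd$ coordinates qualify. Since $\sum_i|m_i|\le k$, there are at most $(4kd+1)^k$ candidates.

By (13), one of the two lists has at most $k^{C\min(k,r)}$ entries. This gives the operation count.

Condition on the first two batches. The one-dimensional marginals of the real and imaginary parts of $Re^{-im\cdot Y}$ are sub-Gaussian with constant $C$. Take a union bound over $\mathcal M$ and a $1/2$-net of the unit sphere. With probability at least $0.96$,

$$\max_{m\in\mathcal M}|\hat c_m-\mathbb E\hat c_m|\le C\kappa^{-1}\sqrt{(D+\log|\mathcal M|)/n}\le C\Delta^2,$$

where we used $\log|\mathcal M|\le D\log(2\sqrt k+1)\le CD\log n$. By (5), the bias is at most $C\sqrt\Delta$. Hence $|\hat c_m-c_m|\le\beta$ on $\mathcal M$ if $c$ is small.

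A retained frequency has $|c_m|\ge\beta$, so its squared error is at most $\beta|c_m|$. Any other frequency with $|m|^2\le k$ has $|c_m|\le3\beta$, so its squared error is at most $3\beta|c_m|$. The frequencies with $|m|^2>k$ satisfy $\sum|c_m|\le Lk^{-2}$. Altogether,

$$\|\hat\mu-\mu\|^2\le3L\beta+L^2k^{-4}\le4L^2k^{-4}.$$

For a fixed Brownian path, $Y_0\mapsto Y_t$ is a diffeomorphism of the torus with Jacobian $\exp\int_0^t\operatorname{div}\mu(Y_s)ds\ge e^{-Lt}$. So the law of $Y_t$ is at most $e^{Lt}\rho$, and (a) follows.

**Step (IV): the Gaussian case.** Since $\Sigma$ has rank at most $r$, (12) gives $\|\mu-\Pi_V\mu\|^2\le r\eta/2$. Let $\bar\mu=\mathbb E[\Pi_V\mu(Y)\mid\Pi_SY]$. The Gaussian Poincaré inequality on $S^\perp$ and (13) give

$$\|\Pi_V\mu-\bar\mu\|^2\le\operatorname{tr}(\Pi_{S^\perp}\Gamma\,\Pi_{S^\perp})\le r\eta/16 .$$

The Jacobian of $\bar\mu$ has Frobenius norm at most $L$. Its Hermite components of degree above $1/\eta$ therefore have total squared norm at most $L^2\eta$. Thus $\mu$ is within squared distance $C\eta$ of the space of $V$-valued combinations of the $h_j$.

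Condition on the first two batches. Before projection onto the ball, the mean of the estimator is the orthogonal projection of $\mu_\Delta$ onto this space. By (5), its squared bias is at most $C\eta$. There are at most $C\eta^{-2r}$ polynomials $h_j$, and $\mathbb E[|\Pi_VR|^2\mid Y]\le C$. The variance is therefore at most $C\eta^{-2r}/(n\Delta)\le C\eta$. Projection onto the ball cannot increase the error. Markov's inequality gives $\|\hat\mu-\mu\|^2\le C\eta$ with conditional probability at least $0.96$.

Finally, $f=|\hat\mu-\mu|^2$ is bounded by $4L^2$ and depends only on the projection onto $S+U$, whose dimension is at most $3r$. On this subspace, the density of $\mathcal N(0,(1+t)I)$ with respect to $\mathcal N(0,I)$ is bounded in $L^{(T+2)/(T+1)}$, uniformly in $t\le T$. Girsanov's theorem with Cauchy–Schwarz, followed by Hölder's inequality, gives

$$\mathbb Ef(Y_t)\le C\big(\mathbb E[f(Y+B_t)^2]\big)^{1/2}\le C\big(\mathbb Ef(Y)\big)^{1/(2T+4)}.$$

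The operation count follows from the number of polynomials. This proves (b). ∎

### 3.3 The lower bound for regression

We return to the periodic case. For $1\le k\le D-1$, let $A=L/(16k^2)$ and consider the drifts

$$\mu^m(y)=A\cos(m\cdot y)\,e_1,\qquad m\in\{0,1\}^D,\quad m_1=0,\quad|m|^2=k.\tag{14}$$

Each satisfies Assumption 3.1 and has rank two. An *Euler–Maruyama pair* is $(Y,\Delta\mu(Y)+B_\Delta)$ with $Y\sim\rho$.

**Theorem 3.6 (Lower bound).** *Suppose that a learner makes at most $q$ regression queries of tolerance $\delta$. Suppose that, for every drift in (14) and all valid answers, it achieves $\mathcal E(\hat\mu)<L^2/(1024k^4)$ with probability at least $1/2$. Then*

$$\frac q{\delta^2}\ge c\left[\binom{D-1}{k}-2\right].$$

*The same bound holds for arbitrary queries to Euler–Maruyama pairs, including denoising queries.*

*Proof.* We show that one query distinguishes at most $C/\delta^2$ of the drifts from a common reference law.

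**Step (I): the reference law.** The drifts (14) are divergence-free, so $\rho$ is stationary. The law of a pair $(Y,Z)$ therefore does not depend on its starting time, and $\mathcal E(\hat\mu)=\|\hat\mu-\mu^m\|^2$.

For $i\ge2$, the coordinate $Z_i$ is a Brownian increment independent of $Y$. Given $Y$ and the Brownian paths in the coordinates $i\geq 2$, we have $Z_1\sim\mathcal N(a,\Delta)$, where

$$a=A\int_0^\Delta\cos(m\cdot Y+m\cdot B_s)\,ds,\qquad|a|\le L\Delta .$$

Since $|m|^2=k$, the density of $Z_1$ given $Y=y$ is $f(m\cdot y,z)$ for a function $f$ that does not depend on $m$. Let $\bar f(z)$ be its average over the first argument. Let $\mathbb E_0$ refer to independent variables $Y\sim\rho$, $Z_1\sim\bar f$ and $Z_i\sim\mathcal N(0,\Delta)$ for $i\ge2$.

**Step (II): one query.** Let $\gamma_a$ and $\gamma$ be the densities of $\mathcal N(a,\Delta)$ and $\mathcal N(0,3\Delta/4)$. Since $a^2/\Delta\le L^2T$, completing squares gives

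$$\gamma_a\ge c\,\gamma,\qquad\int\gamma_a^2/\gamma\le C.\tag{15}$$

Define $u_m(y,z)=(f(m\cdot y,z)-\bar f(z))/\gamma(z)$. By (15), these functions have norm at most $C$ in $L^2(\rho\otimes\gamma)$. They are orthogonal, because $m\cdot Y$ and $m'\cdot Y$ are independent and uniform modulo $2\pi$ when $m\ne m'$.

For a query (3), we have $\mathbb E_m\varphi-\mathbb E_0\varphi=\langle\psi_1,u_m\rangle$. This does not change if we subtract a function of $y$ from $\psi_1$. Bessel's inequality gives

$$\sum_m(\mathbb E_m\varphi-\mathbb E_0\varphi)^2\le C\,\mathsf s,\qquad\mathsf s:=\int\operatorname{Var}_\gamma\psi_1(y,\cdot)\,\rho(dy).$$

Conditioning as in Step (I) and using (15), we also have, for every $m$,

$$\operatorname{Var}_m\varphi\ge\mathbb E\big[\operatorname{Var}_{\gamma_a}\psi_1(Y,\cdot)\big]\ge c\,\mathsf s .$$

Hence $\mathbb E_0\varphi$ is a valid answer for all but $C/\delta^2$ values of $m$.

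**Step (III): adaptivity.** Let the oracle answer $\mathbb E_0\varphi$ whenever this is valid, and $\mathbb E_m\varphi$ otherwise. Fix the learner's randomness. All but $Cq/\delta^2$ of the drifts produce the same answers, and hence the same output. Distinct drifts are at distance $A$ in $L^2(\rho)$, so this output has error below $A^2/4=L^2/(1024k^4)$ for at most one of them. Averaging over $m$ and the learner's randomness gives

$$\tfrac12\binom{D-1}{k}\le1+Cq/\delta^2 .$$

For Euler–Maruyama pairs, take $a=A\Delta\cos(m\cdot Y)$. The coordinates $Z_2,\dots,Z_D$ and any added noise are now independent of $(Y,Z_1)$, with a law that does not depend on $m$. Averaging an arbitrary query over them produces a function $\psi_1(Y,Z_1)$ with the same mean and no larger variance. The argument above then applies. ∎

### 3.4 Interpreting the bounds

The two losses can now be compared in the same model.

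**Corollary 3.7 (Separation).** *In the periodic case, let $2\le k\le D-1$. Error below $L^2/(1024k^4)$ is attained, for every drift satisfying Assumption 3.1, with $D^2k^{C\min(k,r)}$ denoising queries of tolerance $k^{-C}/D$. In contrast:*

1. *For fixed $k$, regression requires $q/\delta^2=\Omega(D^k)$.*
2. *For $k=\lfloor D/2\rfloor$ and drifts of rank two, regression requires $q/\delta^2\ge2^{\Omega(D)}$, while denoising succeeds with $q/\delta^2\le D^C$.*

*Proof.* Apply the procedure with a sufficiently large constant multiple of $k$. Each entry of the gradients $M[\Lambda]$, $M[P_v]$, $M[\cos(m\cdot y)]$ and $M[\sin(m\cdot y)]$ is the mean of a rescaled denoising query with variance at most $C$. Tolerance $c\Delta^{5/2}/D$ therefore gives (11) and the coefficient bounds in Step (III) of Theorem 3.5. The two lower bounds follow from Theorem 3.6. ∎

The parameters play the following roles.

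- **Dimension.** The number of trajectories in Theorem 3.5 is optimal in $D$ up to logarithms. Even for constant drifts, $n$ complete trajectories amount to one observation from $\mathcal N(\mu,I_D/(nT))$. The minimax error over $|\mu|\le L$ is then of order $\min(L^2,D/(nT))$.
- **Lag.** Casado-Telletxea & Rivasplata (2026) count the failure of the Euler–Maruyama approximation as a source of error. Theorem 3.6 shows that it is also the source of the computational gain. The signal in (7) has size $\Delta^2$, which is why our sample size grows as the lag shrinks.
- **Noise level.** As $\tau\to\infty$, the input $X_\tau$ becomes independent of $Z$, and denoising reduces to regression. Our guarantee uses noise of the same size as the increments.

## 4 Conclusions and future work

A conditional denoiser can find the relevant directions of a drift from single transitions, before it has fitted the drift itself. This gives end-to-end guarantees with near-linear sample complexity in the dimension, for a class on which gradient-based regression has complexity exceeding every fixed power of $D$ as the target error decreases.

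The results have several limits. The exponents of $1/\varepsilon$ are large and have not been optimized. For unbounded rank, the running time is polynomial in $D$ but not in $1/\varepsilon$. The lower bound concerns the periodic case and the query model of Section 2.3, so it does not cover methods that combine different response coordinates of one example nonlinearly. The experiments of Tapia Costa et al. (2026) use Euler-simulated data and drifts whose norm grows with $D$, and our theorems do not explain those experiments.

Natural next steps are to allow unknown initial laws, to obtain time polynomial in $1/\varepsilon$ on the whole Barron class, and to extend Corollary 3.4 from the first gradient to the full training of a standard network.
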